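# The Exact Price of Ordinal Tree Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many planning problems come with a ranking of their outcomes but without trustworthy numerical rewards. Ordinal Monte Carlo tree search responds by only comparing outcomes, and by doing so separately in every node. We determine exactly what this approach costs. The regret of a planner is the expected reward it loses under the least favourable reward in $[0,1]$ that agrees with the ranking. Consider all planners that decide each move from the subtree ahead, including every ordinal search that is restarted after each move. Their optimal worst-case regret at depth $H$ with $A$ actions is $1-(1-(1-1/A)^A)^H$. Shared randomness and messages of any fixed length between nodes help little: with unrestricted $A$, the optimum becomes the probability that a Poisson variable of mean $(H!)^{1/H}$ is below $H$. Both values tend to $1$ exponentially fast, and on the hard trees another policy wins almost every direct comparison. In contrast, a planner that keeps one target outcome for the whole episode has regret $1/e$ at every depth, which is optimal.

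## 1 Introduction

A planning algorithm usually needs a number for each outcome, whereas its user often knows only which outcomes are better than others. Ordinal algorithms work with this ranking alone. Their promise is good behaviour without reward shaping, whatever the right numbers would have been.

Some loss is unavoidable. Suppose that a treatment cures half of the patients and kills the rest, while untreated patients stay unchanged. Give death the reward $0$ and a cure the reward $1$. The ranking does not say whether *unchanged* is worth nearly $0$ or nearly $1$. Either decision may therefore lose $1/2$, and a coin toss may lose $1/4$. The question for tree search is how this loss develops over a sequence of decisions.

**Ordinal MCTS.** Joppen and Fürnkranz [11] place an ordinal bandit, based on the Borda score, in each node of a Monte Carlo tree search (MCTS). The resulting algorithm, O-MCTS, performs well in video games, but comes with no guarantee beyond a single decision. One may hope that it, or a variant with a better bandit, keeps a fixed share of the attainable reward in every tree.

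We show that no such variant exists, even with a perfect model and unlimited computation. We also show that the ranking contains enough information to avoid the collapse. For three classes of planners we construct an optimal algorithm and prove an exactly matching lower bound (Table 1).

| Planner | Actions | Optimal worst-case regret | $H=1$ | $2$ | $5$ | $10$ |
|---|---|---|---|---|---|---|
| Subtree rule | $2$ | $1-(3/4)^H$ | .250 | .438 | .763 | .944 |
| Subtree rule | any | $1-(1-1/e)^H$ | .368 | .600 | .899 | .990 |
| Message passing | any | $\Pr[\mathrm{Poi}((H!)^{1/H})<H]$ | .368 | .587 | .877 | .982 |
| Global | any | $1/e$ | .368 | .368 | .368 | .368 |

*Table 1. The price of ordinal planning at depth $H$. Theorem 1 also covers every finite number of actions.*

Section 2 defines the setting and reviews earlier work. Section 3 presents the algorithms and the main theorems, and Section 4 proves the lower bounds.

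## 2 Ordinal Tree Search

### 2.1 Ordinal Decision Processes

We use ordinal Markov decision processes (MDPs) [19] with terminal outcomes, unrolled into trees. A tree of depth $0$ is a leaf. A tree of depth $h$ has a root with finitely many numbered actions, each of which leads, with given probabilities, to one of finitely many trees of depth $h-1$. Short branches are padded with nodes that have a single action. The *height* of a node is the depth of its subtree.

Each leaf carries an *outcome* from a totally ordered set. The *skeleton* is the tree with its probabilities but without its outcomes. The *order type* is the skeleton together with the results of all comparisons between leaves.

A *cut* is an upward closed set of the outcomes in the tree. The cuts form a chain under inclusion, from the empty cut to the full one. Let $G_v^*(x)$ be the largest probability with which a policy started in node $v$ can end in the cut $x$. Let $G_{v,a}^*(x)$ be the average of this quantity over the successors of action $a$, so that $G_v^*=\max_aG_{v,a}^*$. These functions depend on $x$ only through its restriction to the subtree of $v$. We omit $v$ at the root.

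### 2.2 Regret

A *reward* is a non-decreasing map $u$ from outcomes to $[0,1]$. Let $V_u^*$ be the optimal expected reward. Let $V_u$ be the expected reward of a given planner and $G(x)$ its probability of ending in $x$, both averaged over its own randomness. Its *regret* on the tree is

$$\max_u\,(V_u^*-V_u)=\max_x\,\big(G^*(x)-G(x)\big).\tag{1}$$

To see the equality, write $u=\sum_xw_x\mathbf 1_x$ as a convex combination of indicators of cuts. Then $V_u=\sum_xw_xG(x)$ and $V_u^*\le\sum_xw_xG^*(x)$, and each $\mathbf 1_x$ is itself a reward.

The *worst-case regret* is the supremum of (1) over trees of depth $H\ge1$ with at most $A\ge2$ actions per node. We write $A=\infty$ if the number of actions is unrestricted.

### 2.3 Three Classes of Planners

A **subtree rule** chooses the action in $v$, with fresh randomness, from a distribution that depends only on the order type of the subtree of $v$. Any ordinal form of backward induction is a subtree rule. So is any ordinal algorithm that is run anew from the current state before each move.

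A **message-passing planner** has a number $B$ of messages, which may depend on $H$ but not on the tree. It also has a random seed, shared by all nodes and independent of the outcomes. A node sees the seed, the entire skeleton, its own position, the order of the leaves below it, and the message from its parent. It then chooses an action and a message, before the successor is drawn. The root receives a fixed message.

A **global planner** may use the order type of the entire tree in every node.

Each class contains the previous one, and none is restricted in computation.

### 2.4 Ordinal Monte Carlo Tree Search

O-MCTS rates an action by its Borda score: the probability that its outcome beats that of a uniformly chosen other action, with ties counting one half. When restarted after each move, it is a subtree rule, as is preference-based MCTS [12].

If O-MCTS reuses its search tree and runs $K$ iterations per move, it is a message-passing planner with $B=HK+1$. Let the seed fix in advance the successive simulated results of each action, and the rollouts and tie-breaks of each node. By induction on the height, the statistics of a node after $j$ visits depend only on $j$, the seed and the order below the node. The parent sends the number of simulations that have passed through the chosen action. From this number and the seed, the successor recovers its own $j$.

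The Borda score can already fail at depth one. Take outcomes $o_1<o_2<o_3<o_4$. A safe action yields $o_3$, a risky action yields $o_1$ with probability $\delta$ and $o_4$ otherwise, and the other $A-2$ actions yield $o_2$. The safe action has score $(A-2+\delta)/(A-1)$ and the risky one $1-\delta$. The safe action is thus the Borda winner for every $\delta>1/A$, and its regret $1-\delta$ can approach $1-1/A$.

### 2.5 Dynamic Consistency and Distortion

It is classical that criteria other than expected utility conflict with deciding each subtree in isolation [9, 10]. Commitment to an initial plan is a known remedy [15]. The conflict has been studied for minimax regret [8, 14] and for quantiles, which can be optimized by searching for a threshold [7] or by carrying a quantile level along the trajectory [13]. These works characterize consistency or solve a given criterion. We ask how much the *best possible* node-by-node rule loses, and we know of no earlier bound on this quantity for $H>1$.

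Minimax regret over a set of rewards is an established objective for MDPs [18]. In voting, the loss from using only rankings is called distortion [17]. It has an additive version [3] and has been analysed for elections held in separate districts [4]. Our depth-one problem with unrestricted actions is essentially the pricing game of Bergemann and Schlag [1], from which we take the constant $1/e$ and the density in Section 3.3. Our main contributions are Theorems 1 and 2.

## 3 Ordinal Algorithms

This section gives one optimal algorithm for each class. Put

$$r=(1-1/A)^A,\qquad \rho=1-r,$$

with $r=1/e$ for $A=\infty$, and write $y_+=\max(y,0)$.

### 3.1 Hedged Backup

A node does not know which cut matters, so our first algorithm hedges against all of them. In a node $v$ of height $h$, let $\emptyset=x_0\subset\dots\subset x_n$ be the cuts of its subtree.

1. Set $g_a(j)=\big(G_{v,a}^*(x_j)-1+\rho^{h-1}\big)_+/\rho^{h-1}$ and $m_j=\max\{r,\max_ag_a(j)\}$.
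2. Start with weights $\lambda_a=0$. For $j=1,\dots,n$, if $m_j>m_{j-1}$, take the first action $a$ with $g_a(j)=m_j$ and multiply $1-\lambda_a$ by $m_{j-1}/m_j$.
3. Give any remaining probability to the first action, and draw an action from $\lambda$.

**Theorem 1.** *For all $H\ge1$ and $2\le A\le\infty$, the smallest worst-case regret of a subtree rule is exactly $1-\rho^H$. The hedged backup attains it.*

*Proof.* The lower bound is proved in Section 4.2. For the upper bound, note that $m_0=r$ and $m_n=1$, so $\prod_a(1-\lambda_a)=r$ after step 2. This product is at most $(1-\sum_a\lambda_a/A)^A$ for finite $A$, and always at most $\exp(-\sum_a\lambda_a)$. Hence $\sum_a\lambda_a\le1$, and step 3 is well defined.

After round $j$ of step 2 we have

$$\sum_a\lambda_ag_a(j)\ge m_j-r.\tag{2}$$

This holds for $j=0$, and no term decreases from one round to the next. If $a$ is updated in round $j$, its term rises from at most $\lambda_am_{j-1}$ to $\lambda_am_{j-1}+m_j-m_{j-1}$, where $\lambda_a$ is the old weight. This proves (2). Weights never decrease, so the final weights satisfy (2) for all $j$.

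Let $G_v(x)$ be the probability that the rule ends in $x$ when started in $v$. We show $G_v\ge G_v^*-1+\rho^h$ by induction on $h$. This is clear for leaves. By averaging over successors, action $a$ ends in $x_j$ with probability at least $\rho^{h-1}g_a(j)$. Therefore

$$G_v(x_j)\ge\rho^{h-1}(m_j-r)\ge G_v^*(x_j)-1+\rho^{h-1}-r\rho^{h-1}=G_v^*(x_j)-1+\rho^h.\qquad\square$$

### 3.2 Nested Quantile Backup

With a shared seed, the levels of the tree can coordinate their hedging. For $\tau\in(0,1]$, let $x_\tau$ be the smallest cut of the subtree of $v$ with $G_v^*(x_\tau)\ge\tau$. The *$\tau$-action* of $v$ is the first action $a$ with $G_{v,a}^*(x_\tau)\ge\tau$. Since cuts are nested, it satisfies

$$G_v^*(x)\ge\tau\ \Longrightarrow\ G_{v,a}^*(x)\ge\tau\qquad\text{for every cut }x.\tag{3}$$

Write $p_h(z)=\Pr[\mathrm{Poi}(z)\le h]$, so that $p_h(0)=1$ and $p_h'(z)=-e^{-z}z^h/h!$.

1. Set $z_H=(H!)^{1/H}$. For $h=H,\dots,1$, draw $z_{h-1}$ from the density $hy^{h-1}/z_h^h$ on $[0,z_h]$. These numbers form the seed.
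2. In every node of height $h$, play the $p_{h-1}(z_{h-1})$-action.

**Theorem 2.** *For $A=\infty$ and all $H,B\ge1$, the smallest worst-case regret of a message-passing planner is exactly*

$$\Pr\big[\mathrm{Poi}\big((H!)^{1/H}\big)<H\big]\ \ge\ 1-2e^{-H/e}.$$

*The nested quantile backup attains it without sending messages. For $A=2$, every message-passing planner has worst-case regret at least $1-2e^{-H/8}$.*

*Proof.* The lower bounds are proved in Section 4.4. For $v$ of height $h$, let $G_v(x\mid z)$ be the probability that the planner started in $v$ ends in $x$, given $z_h=z$. We claim

$$G_v(x\mid z)\ge e^{-z}+\frac{h!}{z^h}\big(G_v^*(x)-p_h(z)\big).\tag{4}$$

For $h=0$ this is an equality. Let $h\ge1$ and $g=G_v^*(x)$, and suppose that $z_{h-1}=y$ with $p_{h-1}(y)\le g$. By (3), the chosen action has $G_{v,a}^*(x)\ge p_{h-1}(y)$. Averaging (4) over its successors shows that it ends in $x$ with probability at least $e^{-y}$. Hence

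$$G_v(x\mid z)\ge\int_0^z\mathbf 1[p_{h-1}(y)\le g]\,e^{-y}\,\frac{hy^{h-1}}{z^h}\,dy=\frac{h!}{z^h}\big(g-p_{h-1}(z)\big)_+.$$

Since $p_h(z)-p_{h-1}(z)=e^{-z}z^h/h!$, this proves (4). At the root $H!/z_H^H=1$, so the regret is at most $p_{H-1}(z_H)$, as stated.

Finally, $H/e\le z_H\le(H+1)/2$ gives $1-p_{H-1}(z_H)\le e^{-z_H}\sum_{j\ge0}2^{-j}\le2e^{-H/e}$. $\square$

### 3.3 Target Search

The last algorithm hedges only once.

1. Draw $\tau$ from the density $1/\tau$ on $[1/e,1]$.
2. At the root, find the smallest cut $x_\tau$ with $G^*(x_\tau)\ge\tau$. Its worst outcome is the *target*.
3. For the whole episode, maximize the probability of an outcome at least as good as the target.

**Theorem 3.** *For $A=\infty$ and every $H\ge1$, the smallest worst-case regret of a global planner is exactly $1/e$. Target search attains it.*

*Proof.* If $\tau\le G^*(x)$, then $x_\tau\subseteq x$, and the planner ends in $x$ with probability at least $\tau$. Integrating against $d\tau/\tau$ gives $G(x)\ge G^*(x)-1/e$. Conversely, a global planner applied to padded trees of depth one defines a subtree rule for depth one. By Theorem 1, its worst-case regret is at least $1/e$. $\square$

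### 3.4 Discussion

Below the root, target search needs only one ability that the other planners lack: it compares outcomes with one stored outcome, which may lie outside the current subtree. By Theorem 2, no fixed number of message bits can replace this ability.

**Direct comparisons.** O-MCTS is designed to win comparisons, so one may object to judging it by hidden rewards. The failure is just as strong under its own criterion.

**Corollary 1.** *Suppose a planner has worst-case regret above $1-\beta$. Then there are a tree and a policy $\pi$ such that, in independent runs, $\pi$ obtains a strictly better outcome than the planner with probability at least $1-\beta$. Moreover, no reward rates the planner more than $\beta$ above $\pi$.*

*Proof.* By (1), there are a tree, a cut $x$ and a policy $\pi$ with $G(x)+1-G^\pi(x)\le\beta$, where $G^\pi(x)$ is the probability that $\pi$ ends in $x$. With probability at least $1-\beta$, $\pi$ ends in $x$ and the planner does not. A cut $x'\subseteq x$ has $G(x')\le\beta$, and a cut $x'\supseteq x$ has $G^\pi(x')\ge1-\beta$. So $G-G^\pi\le\beta$ on all cuts, and hence for all rewards. $\square$

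Count ties as one half. The best winning probability that a subtree rule can guarantee against every policy then lies between $\rho^{2H}/2$ and $\rho^H$. The upper bound follows from Corollary 1. For the lower bound, the hedged backup wins with probability

$$\sum_j\big(G^\pi(x_j)-G^\pi(x_{j-1})\big)\,\frac{G(x_{j-1})+G(x_j)}2\ \ge\ \int_0^1(g-1+\rho^H)_+\,dg=\frac{\rho^{2H}}2,$$

because $G\ge(G^\pi-1+\rho^H)_+$ and a trapezoid sum is at least the integral of a convex function. A global planner can guarantee $1/2$ by playing a maximal lottery, that is, a minimax strategy of the comparison game [5, 6].

**Reward shaping.** Handcrafted scores with the right order do not rescue subtree rules. The following reduction is of the kind introduced in [16].

**Corollary 2.** *Let the outcomes be numerical scores from a fixed infinite sequence $c_1<c_2<\cdots$, and allow a subtree rule to read the scores below each node. Its worst-case regret (1) is still at least $1-\rho^H$.*

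*Proof.* Fix a non-principal ultrafilter $\mathcal U$ on $\mathbb N$. Given an order type with $d$ distinct outcomes, assign them the scores $c_{n_1}<\dots<c_{n_d}$. Take the iterated limit $\lim_{n_1\to\mathcal U}\cdots\lim_{n_d\to\mathcal U}$ of the rule's action distribution at the root. This defines an ordinal subtree rule.

Now fix any tree. The limit of the distribution in a node is the one that the ordinal rule uses there, since indices absent from its subtree drop out. As $G(x)$ is a polynomial in finitely many action probabilities, suitable scores bring it arbitrarily close to its value under the ordinal rule. Apply Theorem 1. $\square$

**Computational complexity.** With $n$ distinct outcomes, $n$ backward inductions supply all the values $G_{v,a}^*$ for the two backups. Target search needs only $\lceil\log_2n\rceil$ calls to a numerical planner with rewards in $\{0,1\}$, by binary search as in [7].

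These calls may be approximate. Suppose that each returns a policy and an estimate within $\varepsilon$ of both the optimal success probability and that of the policy. Accept a cut if its estimate is at least $\tau-\varepsilon$, always rejecting the empty cut and accepting the full one. Binary search finds adjacent cuts $x'\subset x''$ with $x'$ rejected and $x''$ accepted. Then $G^*(x')<\tau$, so $x''\subseteq x_\tau$, and the policy for $x''$ succeeds with probability at least $\tau-2\varepsilon$. The regret is therefore at most $1/e+2\varepsilon$.

## 4 Hard Trees

Both lower bounds offer a menu of actions in which rarer successes are ranked higher. A node cannot tell how high a success must be in order to count. The constructions repeat this dilemma at every level.

### 4.1 Subtree Setup

Fix a finite $A$ and a subtree rule. Let $S_h$ be the set of points $(1-G^*(x),G(x))$, taken over all trees of depth $h$ with at most $A$ actions per node and over all their cuts. For $s\ge0$, define

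$$f_h(s)=\inf\{y:\ (s',y)\in\operatorname{conv}S_h,\ s'\le s\}.$$

This is the success probability that the rule guarantees when optimal play fails with probability at most $s$. The full and the empty cut put $(0,1)$ and $(1,0)$ in $S_h$. Hence $f_h$ is a convex, non-increasing function with values in $[0,1]$ that vanishes for $s\ge1$. Also, $f_0(s)=(1-s)_+$.

**Lemma 1.** *For all $h\ge1$ and $0\le s_0\le\dots\le s_{A-1}$, there is a probability vector $\lambda$ with*

$$f_h(s_j)\le\sum_{i\ge j}\lambda_if_{h-1}(s_i)\qquad(j=0,\dots,A-1).$$

*Proof.* Fix $\varepsilon>0$. For each $i$, choose a finite mixture of trees of depth $h-1$, each with a cut, in which $1-G^*$ averages at most $s_i$ and $G$ averages at most $f_{h-1}(s_i)+\varepsilon$. Let action $i$ of a new root lead to this mixture. Call a leaf *good* if it lies in the cut of its own tree.

Rank the leaves in blocks. The lowest block contains all leaves that are not good. Above it come the good leaves of action $0$, then those of action $1$, and so on. Since cuts are upward closed, this can be done without changing the order inside any of the attached trees. The rule therefore behaves in them as before.

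Let $\lambda$ be its distribution at the new root. The good leaves of the actions $i\ge j$ form a cut with $1-G^*\le s_j$ and $G\le\sum_{i\ge j}\lambda_if_{h-1}(s_i)+\varepsilon$. Let $\varepsilon\to0$ along a sequence on which $\lambda$ converges. $\square$

A rule might accept a poor guarantee for some $s$ at one level in order to gain at the next. To exclude this, we construct a potential of the whole function $f_h$. Put

$$\gamma=1-1/A,\qquad t_i=\gamma^i,\qquad\sigma_i=1-t_i\qquad(i=0,\dots,A),$$

and let $\langle\cdot\rangle$ denote the average over $i=0,\dots,A-1$. Then $\sigma_{i+1}-\sigma_i=t_i/A$, $\sigma_A=\langle t\rangle=\rho$ and $\langle\sigma\rangle=r$. Define

$$k=\frac{\langle\sigma/t\rangle}{r},\qquad s_*=\frac k{k+1},\qquad\kappa=s_*^k(1-s_*),\qquad F(s)=\begin{cases}1-s,&s\le s_*,\\ \kappa s^{-k},&s\ge s_*.\end{cases}$$

The function $F$ is continuously differentiable, and $\omega=1/F-1$ is increasing with $\omega(0)=0$.

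**Lemma 2.** *For every $L>0$, we have $\langle t\,\omega(L\sigma)\rangle\ge rL^k$.*

The proof is given in the appendix. Our potential is

$$\Phi(f)=f(0)^\rho\,M(f)^r,\qquad\text{where }M(f)=\kappa^{-1}\sup_{s\ge0}s^kf(s).$$

It is monotone in $f$. For $f(s)=(\beta-s)_+$, we have $M(f)=\beta^{k+1}$ and $\Phi(f)=\beta^{1+rk}$.

### 4.2 Subtree Results

**Lemma 3.** *For all $h\ge1$, we have $\Phi(f_h)\le\rho^{1+rk}\,\Phi(f_{h-1})$.*

*Proof.* Write $f=f_{h-1}$ and $g=f_h$, and assume $\Phi(g)>0$. Lemma 1 with equal $s_i$ gives $g\le f$, so $\Phi(f)>0$. Rescaling the arguments of both functions by one constant and their values by another affects neither the conclusion of Lemma 1 nor the ratio $\Phi(g)/\Phi(f)$. We may thus assume $f(0)=M(f)=1$. Then $f\le F$: on $[s_*,\infty)$ by the definition of $M$, and on $[0,s_*]$ by convexity.

The function $s^kg(s)$ is continuous and vanishes at $0$ and for large $s$, so it attains its maximum at a positive point. There $g$ touches the curve $\kappa M(g)s^{-k}$ from below. A supporting line of $g$ at this point must be the tangent of the curve. Computing the tangent gives constants $c,\ell>0$ with

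$$g(s)\ge c(\ell-s)\quad\text{for all }s\ge0,\qquad c\,\ell^{k+1}=M(g).$$

Put $L=\ell/\rho$ and $s_i=L\sigma_i$, so that $s_0=0$ and $s_A=\ell$. Take $\lambda$ from Lemma 1, and let $T_j=\sum_{i=j}^{A-1}\lambda_iF(s_i)$. Then $T_j\ge g(s_j)$ for $j<A$, and $T_A=0$. Summing by parts twice,

$$\begin{aligned}
1&=\sum_{i=0}^{A-1}(T_i-T_{i+1})\big(1+\omega(s_i)\big)
=T_0+\sum_{j=1}^{A-1}T_j\big(\omega(s_j)-\omega(s_{j-1})\big)\\
&\ge g(0)+c\sum_{j=1}^{A-1}(\ell-s_j)\big(\omega(s_j)-\omega(s_{j-1})\big)\\
&=g(0)+c\sum_{i=0}^{A-1}(s_{i+1}-s_i)\,\omega(s_i)
=g(0)+cL\,\langle t\,\omega(L\sigma)\rangle.
\end{aligned}$$

Lemma 2 and the weighted inequality of arithmetic and geometric means now give

$$1\ge\rho\cdot\frac{g(0)}\rho+r\cdot\frac{M(g)}{\rho^{k+1}}\ge\Big(\frac{g(0)}\rho\Big)^{\rho}\Big(\frac{M(g)}{\rho^{k+1}}\Big)^{r}=\frac{\Phi(g)}{\rho^{1+rk}}.\qquad\square$$

*Proof of the lower bound in Theorem 1.* Suppose the worst-case regret is $1-\beta$ with $\beta>0$. Every $(s,y)\in S_H$ then satisfies $y\ge\beta-s$, so $f_H(s)\ge(\beta-s)_+$. Since $\Phi(f_0)=1$, Lemma 3 yields

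$$\beta^{1+rk}\le\Phi(f_H)\le\rho^{H(1+rk)}.$$

Hence $\beta\le\rho^H$. A rule for $A=\infty$ is also a rule for every finite $A$, and $(1-1/A)^A\to1/e$. This gives the remaining case. $\square$

### 4.3 Message-Passing Setup

A message-passing planner need not behave alike in equal subtrees, so Lemma 1 does not apply. We use a random tree with a fixed skeleton instead.

Fix a finite $A$ and an integer $N$, and put $y_i=i/A$. For $w>0$, we define a random tree $\mathcal T_h(w)$ together with a cut of *good* leaves. The tree $\mathcal T_0(w)$ is a leaf, which is good with probability $\min(1,w)$. For $h\ge1$:

1. Action $i\in\{1,\dots,A\}$ leads with equal probabilities to $N$ copies of $\mathcal T_{h-1}(w/y_i)$. All copies are independent.
2. The leaves that are not good in their copy form the lowest block. Above it come the good leaves of action $1$, then those of action $2$, and so on. Within a block, leaves are ranked by the position of their copy and then by their order in it.
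3. An independent index $J$ is drawn uniformly from $\{1,\dots,A\}$. The good leaves of the actions $i\ge J$ are the good leaves of $\mathcal T_h(w)$.

Step 2 preserves the order inside every copy. The order type of $\mathcal T_h(w)$ does not depend on the index $J$ of its root.

Consider the policy that plays action $J$ in each node. The leaf it reaches stays good at all levels if it is good at level $0$. With $Y_1,\dots,Y_H$ independent and uniform on $\{y_1,\dots,y_A\}$, the cut of $\mathcal T_H(w)$ therefore satisfies

$$\mathbb E\,G^*\ge\mathbb E\min\Big(1,\frac w{Y_1\cdots Y_H}\Big).\tag{5}$$

### 4.4 Message-Passing Results

We use Hoeffding's maximal inequality [2, Ch. 2]: if each of $Z_1,\dots,Z_d$ is an average of $N$ independent variables in $[0,1]$, then $\mathbb E\max_jZ_j\le\max_j\mathbb EZ_j+\sqrt{\ln d/(2N)}$. Put $\eta=\sqrt{\ln(AB)/(2N)}$.

**Lemma 4.** *For the cut of $\mathcal T_H(w)$, every planner with $B$ messages satisfies $\mathbb E\,G\le w+H\eta$.*

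*Proof.* Fix the seed. Let $v$ be the root of a copy of $\mathcal T_h(w')$. Let $X_v(m)$ be the probability that the planner, started in $v$ with message $m$, reaches a leaf that is good in this copy. It is a function of this copy and its cut alone. We show by induction that $\mathbb EX_v(m)\le w'+h\eta$ for each fixed $m$. This is clear for $h=0$.

For an action $i$ and an outgoing message $m'$, let $Z_{i,m'}$ be the average of $y_iX_{v'}(m')$ over the $N$ successors $v'$ of action $i$. Its terms are independent, and by induction

$$\mathbb EZ_{i,m'}\le y_i\big(w'/y_i+(h-1)\eta\big)\le w'+(h-1)\eta.$$

Condition on all the copies below $v$ and on their cuts. This determines the distribution from which $v$ draws $(i,m')$, while $J$ remains uniform. Since $\Pr[J\le i]=y_i$, the choice $(i,m')$ succeeds with conditional probability $Z_{i,m'}$. Thus

$$\mathbb EX_v(m)\le\mathbb E\max_{i,m'}Z_{i,m'}\le w'+h\eta.$$

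Apply this at the root and average over the seed. $\square$

*Proof of the lower bounds in Theorem 2.* Subtract the bound of Lemma 4 from (5). Some fixed tree and cut have a gap $G^*-G$ at least as large as this difference. Letting $N\to\infty$ shows that the worst-case regret is at least

$$\mathbb E\min\Big(1,\frac w{Y_1\cdots Y_H}\Big)-w.\tag{6}$$

For unrestricted actions, put $w=e^{-z_H}$ and let $A\to\infty$. With $U_0,\dots,U_H$ independent and uniform on $[0,1]$, the expectation tends to $\Pr[U_0U_1\cdots U_H\le w]$. The variables $-\ln U_j$ are the waiting times of a Poisson process of rate one, so this probability equals $p_H(z_H)$. Since $z_H^H=H!$, the bound (6) tends to $p_H(z_H)-e^{-z_H}=p_{H-1}(z_H)$.

For $A=2$, we have $1/(Y_1\cdots Y_H)=2^D$, where $D$ is binomial with parameters $H$ and $1/2$. Put $w=2^{-H/4}$. Hoeffding's inequality gives $\Pr[D<H/4]\le e^{-H/8}$, so (6) is at least $1-e^{-H/8}-2^{-H/4}\ge1-2e^{-H/8}$. $\square$

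## 5 Conclusion

Replacing rewards by a ranking costs at most $1/e$ of the reward range, however long the horizon. Deciding each move from the subtree ahead raises the optimal worst-case cost to exactly $1-(1-(1-1/A)^A)^H$, and shared randomness and bounded messages do not stop it from tending to $1$. No change of bandit algorithm can therefore give O-MCTS a non-trivial guarantee that is independent of depth. Such a guarantee requires a reference that persists across moves, and a single outcome suffices.

These are worst-case statements. The hard trees grow at least exponentially with the depth, so they do not conflict with the experiments in [11]. We leave open the exact value for message passing with finitely many actions, and the exact winning probability that subtree rules can guarantee.

## Appendix: Proof of Lemma 2

Write $\Omega(L)=\langle t\,\omega(L\sigma)\rangle$.

**Step 1: $1.95<k\le2$.** A geometric sum gives $\langle1/t\rangle=\gamma(1/r-1)$, so $k=\gamma/r^2-(1+\gamma)/r$. For $A=2$ this equals $2$. For $A\ge3$, put $\xi=1/(2A-1)\le1/5$ and $q=\sqrt\gamma/r$. Since $\gamma=(1-\xi)/(1+\xi)$,

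$$k=q\Big(q-\frac2{\sqrt{1-\xi^2}}\Big),\qquad\ln q=\frac1{2\xi}\ln\frac{1+\xi}{1-\xi}=1+\frac{\xi^2}3+\frac{\xi^4}5+\cdots.$$

For $\xi\le1/5$, we have $\xi^2/3\le\ln q-1\le0.35\,\xi^2$, and thus $e(1+\xi^2/3)\le q\le e+\xi^2$. Also $2+\xi^2\le2/\sqrt{1-\xi^2}\le2+1.1\,\xi^2$. Therefore

$$k\le(e+0.04)(e-2)<2,\qquad k\ge e(1+\xi^2/3)(e-2-0.2\,\xi^2)\ge e(e-2)>1.95.$$

**Step 2: $L\le1$.** For $i<A$, we have $t_i\ge\gamma^{A-1}>1/e$, so $\sigma_i<0.64<s_*$. For $L\le1$, and for $L$ slightly above $1$, it follows that

$$\frac{\Omega(L)}r=\Big\langle\frac\sigma r\cdot\frac{tL}{1-L\sigma}\Big\rangle=\Big\langle\frac\sigma r\sum_{n\ge1}t\sigma^{n-1}L^n\Big\rangle.$$

This is the generating function of a probability distribution with mean $\langle\sigma/t\rangle/r=k$. Jensen's inequality gives $\Omega(L)\ge rL^k$. Moreover, $\Omega(1)=r$ and $\Omega'(1)=rk$.

**Step 3: $L\ge1$.** The function $\Omega$ is continuously differentiable and piecewise smooth. By Step 2, it suffices to prove $\Omega''(L)\ge rk(k-1)L^{k-2}$ wherever $\Omega''$ exists.

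If $L\sigma_i<s_*$, then $k\le2$ gives

$$\omega''(L\sigma_i)=\frac2{(1-L\sigma_i)^3}\ge\frac{kL^{k-2}}{t_i^3}.$$

If $L\sigma_i>s_*$, then

$$\omega''(L\sigma_i)=\frac{k(k-1)}\kappa(L\sigma_i)^{k-2}\ge6.25\,kL^{k-2},$$

because $\sigma_i^{k-2}\ge1$ and $(k-1)/\kappa=(k^2-1)(1+1/k)^k\ge2.8\cdot2.24>6.25$. Using $\langle\sigma^2/t\rangle=\langle\sigma/t\rangle-\langle\sigma\rangle=r(k-1)$, we obtain

$$\Omega''(L)=\langle t\sigma^2\omega''(L\sigma)\rangle\ge kL^{k-2}\big(r(k-1)+\langle\chi(t)\rangle\big),$$

where

$$\chi(t)=\frac{(1-t)^2}t\Big(\min\Big\{\frac1t,\ 6.25\,t^2\Big\}-1\Big).$$

It remains to show $\langle\chi(t)\rangle\ge0$. We use three facts.

- On $[0.4,1]$, we have $\chi\ge0$.
- On $[1/e,0.4]$, $\chi$ is increasing, so $\chi\ge\chi(1/e)>-0.17$.
- On $[0.45,0.6]$, we have $\chi>0.17$. Indeed, $\chi$ is the minimum of the decreasing function $(1-t)^3/t^2$ and the log-concave function $(1-t)^2(6.25t-1/t)$, and both exceed $0.177$ at both endpoints.

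If $A\le6$, every $t_i$ with $i<A$ is at least $(5/6)^5>0.4$, and we are done. If $A\ge7$, then $1/\gamma<1.2$, so some integer $j\ge1$ has $\gamma^{-j}\in[1.25,1.5]$. For each $i<A$ with $t_i<0.4$, the number $t_i\gamma^{-j}$ lies in $[0.45,0.6]$ and is the grid point $t_{i-j}$. Every negative term of $\langle\chi(t)\rangle$ is thus outweighed by a positive term of its own. $\square$
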